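# Efficient Estimation of Linear Functionals of Principal Components beyond the Effective Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta$ be a unit eigenvector of the covariance operator $\Sigma$ of $n$ i.i.d. observations in a separable Hilbert space. Koltchinskii, Löffler and Nickl estimated $\langle\theta,u\rangle$ efficiently for Gaussian data with effective rank $o(n)$ and a spectral gap of order $\|\Sigma\|$. We obtain efficient estimators under a fourth moment condition, for any effective rank, as soon as the stable rank ${\rm tr}(\Sigma^2)/\|\Sigma\|^2$ is $o(n)$. The result extends to spectral projections of any multiplicity, and the stable rank condition cannot be relaxed. For Gaussian data we also find the exact local minimax risk beyond this range, up to the phase transition, for arbitrary spectra and relative gaps of any order larger than $n^{-1/2}$. A rescaled sample eigenvector attains it.

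## 1. Introduction

In high dimensions a sample principal component is biased, and the bias can dominate the error in estimating a loading $\langle\theta,u\rangle$. Koltchinskii and Lounici [13] described this bias for Gaussian data in terms of the effective rank ${\bf r}(\Sigma)={\rm tr}(\Sigma)/\|\Sigma\|$. Koltchinskii, Löffler and Nickl [12, Theorem 3.3] removed it at no cost in variance. Their theorem assumes Gaussian data, ${\bf r}(\Sigma)=o(n)$, a simple eigenvalue and a gap comparable to $\|\Sigma\|$. Their Remark 3.1 asks whether efficient estimators exist without the condition ${\bf r}(\Sigma)=o(n)$, or at least asymptotically normal ones with a larger variance.

Later work treats general smooth functionals. It covers Gaussian data with ${\bf r}(\Sigma)\le n^{q}$, $q<1$ [11], and data with four moments when a pilot estimator is consistent in operator norm [4]. For Gaussian spiked models with isotropic noise, Li, Cai, Poor and Chen [15] and Agterberg [1] allow small gaps and obtain estimators and confidence intervals that are optimal up to logarithmic or constant factors. When the dimension is proportional to $n$, random matrix theory provides limit laws for sample eigenvectors [19, 3] and consistent estimators of bilinear forms of spectral projections [17]. Yata and Aoshima [23] found that consistent estimation of leading eigenvalues is governed by ${\rm tr}(\Sigma^2)$.

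We improve the theorem of [12] in three steps.

1. Gaussianity is replaced by a fourth moment condition, and the effective rank by the stable rank ${\bf s}(\Sigma)={\rm tr}(\Sigma^2)/\|\Sigma\|^2\le{\bf r}(\Sigma)$, with no logarithmic loss (Theorem 3.1). Coordinates may be dependent and eigenvalues may be multiple.
2. For Gaussian data, asymptotic normality is proved up to the phase transition, with shrinking gaps and an explicit variance $V$ (Theorem 3.2).
3. This $V$ is the exact local minimax constant, and past the transition the normalized risk diverges (Theorem 3.3). In particular, for gaps of order $\|\Sigma\|$, the classical variance is attainable exactly when ${\bf s}(\Sigma)=o(n)$.

Several ingredients are borrowed. Unbiased estimation of polynomials in $\Sigma$ by sums over distinct indices follows Kong and Valiant [14] and is related to higher order influence functions [20]. Our pilot combines the cross data matrix of [23] with the reweighting argument of [6]. The rescaling in Theorem 3.2 is essentially that of [15], and we analyze it by the method of characteristics (see [22]). The lower bound builds on the contiguity of weak random spikes, found in [18].

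## 2. Preliminaries

### 2.1. Notation

Let $X,X_1,\dots,X_n$ be i.i.d. in a separable Hilbert space $\mathbb H$, with $\mathbb E\|X\|^2<\infty$. Put $\Sigma=\mathbb E(X\otimes X)$, which is the covariance when $X$ is centered, and $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Constants $c,C$ may change from line to line. The variable $Z$ is standard normal, with distribution function $\Phi$.

Write $\Sigma=\sum_j\lambda_j\theta_j\otimes\theta_j$, where $\lambda_1\ge\lambda_2\ge\dots$ are the positive eigenvalues, repeated with multiplicity. We study $\lambda=\lambda_r$, with spectral projection $P$ and reduced resolvent $C_r=(\lambda-\Sigma)^{-1}(I-P)$. The gap $g_r$ is the distance from $\lambda$ to the set formed by $0$ and the rest of the spectrum. If $\lambda$ is simple, set $\theta=\theta_r$ and $\rho=\langle\theta,u\rangle$. All of $\Sigma,r,u$ may depend on $n$.

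As in [12], an estimator of $\theta$ is given the sign that makes its inner product with $\theta$ nonnegative. That paper counts distinct eigenvalues instead. In its setting, its clustering procedure recovers our index with probability at least $1-e^{-cn}$.

A *loss* is a continuous even function $\ell$, nondecreasing on $\mathbb R_+$, with $\ell(0)=0$ and $\ell(x)\le Ce^{C|x|}$.

### 2.2. Spectral parameters

Let $\lambda$ be simple. For $j\ne r$ and for sequences $x,y$, put
$$\alpha_j=\frac{\lambda_j}{\lambda-\lambda_j},\qquad \beta_j=\alpha_j+\alpha_j^2=\frac{\lambda\lambda_j}{(\lambda-\lambda_j)^2},\qquad (x,y)_n=\frac1n\sum_{j\ne r}x_jy_j .$$
The variance in [12] is $\sigma^2=\sum_{j\ne r}\beta_j\langle u,\theta_j\rangle^2$. Let $A=\lambda/g_r\geq 1$ and $\kappa=(\alpha,\alpha)_n$. Then $|\alpha_j|\le2A$ and $\beta_j\le A|\alpha_j|$. The inequality $\kappa<1$ is the usual condition for a spike to produce an outlying sample eigenvalue [2]. When it holds, define
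$$V=\frac{\sigma^2}{1-\kappa}+\rho^2\left[\frac{(\beta,\beta)_n}{2(1-\kappa)^2}+\frac{(\alpha,\beta)_n^2}{(1-\kappa)^3}\right],\qquad \delta=\frac A{\sqrt n}+\frac{|\rho|A^2}{\sqrt{nV}} .$$
Whenever $\delta$ appears we assume $V>0$. If $\|\Sigma\|\le ag_r$, then
$$({\bf s}(\Sigma)-1)/n\le\kappa\le a^2{\bf s}(\Sigma)/n.\tag{2.1}$$

### 2.3. Auxiliary facts

**(F)** (Finner [7].) If the $f_e$ are functions of independent variables and each variable enters at most four of them, then $\mathbb E\prod_e|f_e|\le\prod_e\|f_e\|_{L_4}$.

**(W)** (Bernstein–Walsh, see [8].) A function holomorphic near a compact set $\mathcal K\subset\mathbb C$ with connected complement is approximated on $\mathcal K$ by polynomials of degree $D$ with error at most $Ce^{-cD}$.

**(M)** (Maurer [16].) If $\psi:\mathbb R^K\to\mathbb R$ is $1$-Lipschitz and $\epsilon_i,\epsilon_{ik}$ are independent signs, then for any class of $\mathbb R^K$-valued functions,
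$$\mathbb E\sup_f\sum_i\epsilon_i\psi(f(x_i))\le\sqrt2\,\mathbb E\sup_f\sum_{i,k}\epsilon_{ik}f_k(x_i).$$

**(G)** Let $S=\langle b,\zeta\rangle+\langle Q\zeta,\zeta\rangle-{\rm tr}\,Q$, with $\zeta$ standard Gaussian and $Q$ symmetric, and let $v^2=\|b\|^2+2\|Q\|_2^2$. For $x\ge1$, $|S|\lesssim v\sqrt x+\|Q\|x$ with probability at least $1-e^{-x}$ [9, Theorem 3.1.9]. The total variation distance between $S/v$ and $Z$ is $O(\|Q\|/v)$ [5, Theorem 2.2].

**(R)** Let $0$ be an isolated eigenvalue of a self-adjoint operator $B$, with projection $\Pi$. If $B\Gamma B=B$, then the pseudo-inverse $B^+$ equals $(I-\Pi)\Gamma(I-\Pi)$. To see this, multiply by $B^+$ on both sides.

## 3. Main Results

Let $\mathcal P(L,a)$ be the class of distributions with $\|\Sigma\|\le ag_r$ and
$$\mathbb E\langle X,y\rangle^4\le L^4\langle\Sigma y,y\rangle^2,\qquad y\in\mathbb H.\tag{3.1}$$
For simple $\lambda$, set $\varphi_u(x)=\langle x,\theta\rangle\langle x,C_ru\rangle$. This function has mean zero, and its variance is $\sigma^2$ when $X\sim N(0,\Sigma)$.

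**Theorem 3.1.** *(i) There are an estimator $\check P$ and constants $c,C,n_0$, depending only on $L,a$, with the following property. For $n\ge n_0$ and every distribution in $\mathcal P(L,a)$ with ${\bf s}(\Sigma)\le cn$, there is an event $\Omega$ of probability at least $1-Ce^{-cn}$ such that, for all $u,v\in\mathbb H$,*
$$\mathbb E\big\langle(\check P-P-P\hat\Sigma C_r-C_r\hat\Sigma P)v,u\big\rangle^2\,1_\Omega\le C\,\frac{{\bf s}(\Sigma)}{n^2}\|u\|^2\|v\|^2 .$$
*The multiplicity of $\lambda$ is arbitrary.*

*(ii) Let $\mathfrak s_n=o(n)$. There is an estimator $\check\theta$ such that*
$$\langle\check\theta-\theta,u\rangle=\frac1n\sum_{i=1}^n\varphi_u(X_i)+o_{\mathbb P}(n^{-1/2}),$$
*uniformly over $\|u\|\le1$ and distributions in $\mathcal P(L,a)$ with simple $\lambda$ and ${\bf s}(\Sigma)\le\mathfrak s_n$.*

**Remark 3.1.** Suppose that, along a sequence of such distributions, $\varphi_u^2$ is uniformly integrable and $\mathbb E\varphi_u^2$ is bounded away from zero. Then $\langle\check\theta,u\rangle$ is asymptotically normal with variance $\mathbb E\varphi_u^2/n$.

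This variance is efficient in the nonparametric model, by the usual argument. Let $h$ be the centered version of $\varphi_u1_{\{|\varphi_u|\le M\}}$, and tilt the distribution by $1+th/\sqrt n$. This changes $L$, $a$ and ${\bf s}(\Sigma)$ by factors $1+o(1)$, and changes $\rho$ by $t\,\mathbb E(h\varphi_u)/\sqrt n+O(1/n)$. The submodel is locally asymptotically normal with information $\mathbb Eh^2$. Its Hájek–Le Cam bound [21] is $(\mathbb Eh\varphi_u)^2/\mathbb Eh^2$, which approaches $\mathbb E\varphi_u^2$ as $M\to\infty$.

The trace of $\Sigma$ is unrestricted. For example, if the spectrum consists of $1$, $1/2$ and $p\geq16$ copies of $p^{-1/2}$, then ${\bf r}(\Sigma)>\sqrt p$ while ${\bf s}(\Sigma)=9/4$.

For the rest of this section, $X\sim N(0,\Sigma)$ and $\lambda$ is simple. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of the Gram matrix $K=(\langle X_i,X_k\rangle/n)_{i,k\le n}$, and let $\hat\theta$ be the $r$-th unit eigenvector of $\hat\Sigma$. Define
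$$\hat m_k=\frac1n\sum_{j\le n,\,j\ne r}(\hat\lambda_r-\hat\lambda_j)^{-k},\qquad \hat\rho=\langle\hat\theta,u\rangle\sqrt{\hat\lambda_r\hat m_2/\hat m_1}.$$
We truncate $\hat\rho$ to $[-2\|u\|,2\|u\|]$, and set it to $0$ if it is undefined.

**Theorem 3.2.** *If $\kappa\le1-\varepsilon$, then*
$$\sup_x\Big|\mathbb P\big\{\sqrt{n/V}(\hat\rho-\rho)\le x\big\}-\Phi(x)\Big|\le C_\varepsilon\,\delta\log(2+1/\delta).$$
*Moreover, for every loss, $\mathbb E\ell(\sqrt{n/V}(\hat\rho-\rho))\to\mathbb E\ell(Z)$ along any sequence with $\kappa\le1-\varepsilon$, $\delta\to0$ and*
$$\ell\big(3\|u\|\sqrt{n/V}\big)\exp\{-c_\varepsilon(n/A^2)^{2/3}\}\to0.\tag{3.2}$$

For bounded losses, (3.2) follows from $\delta\to0$.

The lower bound is stated for the identifiable quantity $|\rho|$, so it holds under any sign convention. Primes denote quantities computed for a covariance $\Sigma'$. Let $\mathcal N_\eta$ be the set of $\Sigma'$ with simple $r$-th eigenvalue and $\|\Sigma'-\Sigma\|_1\le\eta\|\Sigma\|$.

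**Theorem 3.3.** *Fix $\eta>0$ and a sequence $(\Sigma,r,u)$.*

*(i) If $\limsup\kappa<1$ and $\delta\to0$, then for every loss*
$$\liminf_n\ \inf_T\ \sup_{\Sigma'\in\mathcal N_\eta}\mathbb E_{\Sigma'}\ell\big(\sqrt{n/V}(T-|\rho'|)\big)\ge\mathbb E\ell(Z).$$
*The supremum may be restricted to those $\Sigma'$ for which*
$$\kappa'\le\kappa+\eta,\qquad A'\le2A,\qquad\delta'\le2\delta,\qquad|V'/V-1|\le\eta.\tag{3.3}$$

*(ii) If $\liminf\kappa\ge1$, $\sigma>0$ and $A+|\rho|A^2/\sigma=o(\sqrt n)$, then*
$$\inf_T\sup_{\Sigma'\in\mathcal N_\eta}\frac n{\sigma^2}\,\mathbb E_{\Sigma'}(T-|\rho'|)^2\to\infty .$$

For small $\eta$, Theorem 3.2 applies uniformly under (3.3). Since $\big||\hat\rho|-|\rho'|\big|\le|\hat\rho-\rho'|$, the upper and lower bounds match as $\eta\to0$. The following consequence answers the question of [12].

**Corollary 3.1.** *Let $\|\Sigma\|\le ag_r$, $\|u\|\le1$ and $\sigma\ge\sigma_0>0$. If ${\bf s}(\Sigma)=o(n)$, then $\sqrt n(\hat\rho-\rho)/\sigma$ converges to $Z$ in law, with convergence of the risk for every loss. If $\liminf{\bf s}(\Sigma)/n\ge c_0>0$, then for every $\eta>0$*
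$$\liminf_n\inf_T\sup_{\Sigma'\in\mathcal N_\eta}\frac n{\sigma^2}\,\mathbb E_{\Sigma'}(T-|\rho'|)^2\ge1+c_0 .$$

*Proof.* Here $A\le a$. In the first case, (2.1) gives $\kappa\to0$, so $V/\sigma^2\to1$ and $\delta\to0$. The left side of (3.2) is at most $Ce^{C\sqrt n-cn^{2/3}}$. In the second case, apply Theorem 3.3 along subsequences on which $\kappa$ converges in $[c_0,\infty]$, and use $V\ge(1+\kappa)\sigma^2$. ∎

**Remark 3.2.** Let $\lambda_j=j^{-q}$ with $q>1$, and suppose $|\rho|\lesssim|\langle u,\theta_{r+1}\rangle|\neq0$. Then $A\asymp r$ and $\kappa\asymp r^2/n$. For $r=o(\sqrt n)$ we get $\delta\lesssim r/\sqrt n$ and $V/\sigma^2\to1$, so $\hat\rho$ is efficient throughout this range. The extension to shrinking gaps in [12, Remark 3.4] needs $r^{2q+1}=o(\sqrt n)$.

**Remark 3.3.** The constant $V$ is established only for Gaussian data, and we do not determine the minimax rate when $\kappa\ge1$. Computing $\hat\rho$ takes one eigendecomposition. We make no computational claim for the estimators of Theorem 3.1.

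## 4. Proof of Theorem 3.1

In this section constants depend on $L$ and $a$. We write $|y|=\|\Sigma^{1/2}y\|$ and $\xi_i=X_i\otimes X_i-\Sigma$. The inner product is extended bilinearly to complex vectors. The symbol ${\rm Av}$ denotes the average over all tuples of distinct indices $i_1,\dots,i_k\le n$.

The main estimate is the next lemma. A direct use of the Cauchy–Schwarz inequality would lose a factor $k!$ in it, and hence a logarithm in the theorem.

**Lemma 4.1.** *Assume (3.1), $\|\Sigma\|\le1$ and $\|\Sigma\|_2^2\le s$, where $s\ge1$. Let $1\le k\le n$, and let $B_0,\dots,B_k$ be complex functions of $\Sigma$ of norm at most one. Then*
$$\mathbb E\big|{\rm Av}\langle B_0\xi_{i_1}B_1\cdots\xi_{i_k}B_kv,u\rangle\big|^2\le C^k(1+ks^{-1/25})^k\,\frac{s^{k-1}}{n^k}\,|B_0u|^2|B_kv|^2 .$$
*If one of $B_1,\dots,B_{k-1}$ has rank one, $s^{k-1}$ may be replaced by $s^{k-2}$.*

*Proof.* Let $X'$ be an independent copy of $X$. By (3.1) and the triangle inequality in $L_2$, each $B=B_i$ satisfies
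$$\|\langle X,y\rangle\|_{L_4}\le L|y|,\qquad\big\||BX|\big\|_{L_4}\le L\|B\Sigma\|_2,\qquad\|\langle BX,X'\rangle\|_{L_4}\le L^2\|B\Sigma\|_2,\tag{4.1}$$
and $\|B\Sigma\|_2\le\sqrt s$. Put
$$h=\langle X_1,B_0u\rangle\prod_{i<k}\langle X_i,B_iX_{i+1}\rangle\,\langle X_k,B_kv\rangle .$$
The kernel in the lemma is $\Pi h$, where $\Pi=\prod_i(I-\mathbb E_i)$ and $\mathbb E_i$ integrates out $X_i$. Kernels with different index sets are orthogonal. The second moment is therefore
$$\frac{(n-k)!}{n!}\sum_{\pi}\sum_{J\subset\{1,\dots,k\}}(-1)^{|J|}\,\mathbb E\big(h\,\overline{h^{\pi,J}}\big),$$
where $h^{\pi,J}$ is obtained from $h$ by permuting the variables by $\pi$ and replacing those indexed by $J$ by independent copies.

Represent $h\overline{h^{\pi,J}}$ by a multigraph whose vertices are the variables and whose edges are the $2k-2$ bilinear factors. Each variable enters at most four factors. Let $b$ be the number of $i$ with $|\pi(i+1)-\pi(i)|\ne1$. Then at least $2b$ edges have no parallel edge.

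Among these edges, choose greedily a family in which no two share a vertex or are joined by an edge. Each choice rules out at most $1+6+18=25$ edges, so at least $2b/25$ edges are chosen.

Condition on the variables that lie on no chosen edge. The expectation over the others factorizes over the chosen edges. A chosen edge $\{i,j\}$ contributes
$$\big|\mathbb E f(X_i)f'(X_j)\langle X_i,BX_j\rangle\big|\le\|\mathbb Ef(X)X\|\,\|\mathbb Ef'(X)X\|,$$
where $f$ and $f'$ are products of at most three linear forms $\langle\cdot,y\rangle$ with conditionally fixed $y$. By Hölder's inequality,
$$\|\mathbb Ef(X)X\|\le L\|f\|_{L_{4/3}}\le L\prod_yL|y| .$$
Each remaining variable still enters at most four factors. By (F) and (4.1), each edge that was not chosen costs at most $C\sqrt s$. Hence
$$|\mathbb E\,h\overline{h^{\pi,J}}|\le C^ks^{k-1-b/25}|B_0u|^2|B_kv|^2 .$$

A permutation with a given $b$ is obtained by cutting $\{1,\dots,k\}$ into $b+1$ intervals, orienting them and ordering them. There are at most $4^k(b+1)!\le4^kk^b$ such permutations. Summing over $b$ and using $n!/(n-k)!\ge(n/e)^k$ proves the first claim.

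If an inner $B_i$ has rank one, its two edges cost only a constant each. Exclude them from the greedy choice. The power of $s$ becomes $k-2-(b-1)_+/25$, and the extra factor $k$ in the sum over $b$ is absorbed in $C^k$. ∎

Next we locate the spectrum without a bound on the trace. If $\Sigma$ has finite rank, its eigenvalues are padded with zeros.

**Lemma 4.2.** *For every $\vartheta>0$ there are estimators $\tilde\lambda_k$ and constants $c,C$, depending only on $L,\vartheta$, such that (3.1) and ${\bf s}(\Sigma)\le cn$ imply $\sup_k|\tilde\lambda_k-\lambda_k|\le\vartheta\|\Sigma\|$ with probability at least $1-Ce^{-cn}$.*

*Proof.* Fix a small $\epsilon$. Let $m=\lfloor n/2\rfloor$ and $\mathcal W_\epsilon=\{w\in[0,1]^m:\sum_i(1-w_i)\le\epsilon m\}$.

Consider i.i.d. vectors $Y_1,\dots,Y_m$ satisfying (3.1), whose second moment operator $\Gamma$ has $\|\Gamma\|\le2$ and ${\rm tr}\,\Gamma\le c_\epsilon m$. Put $\Gamma_w=m^{-1}\sum_iw_iY_i\otimes Y_i$. We claim that with probability at least $1-Ce^{-c_\epsilon m}$:

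* (a) $\Gamma_w\succeq\Gamma-C\sqrt\epsilon\, I$ for every $w\in\mathcal W_{2\epsilon}$;
* (b) $\Gamma_w\preceq\Gamma+\epsilon I$ and ${\rm tr}\,\Gamma_w\le4\,{\rm tr}\,\Gamma/\epsilon$ for some $w\in\mathcal W_\epsilon$.

For $M\succeq0$ of trace one, let $f_M(y)=\langle My,y\rangle\wedge Q$. Write $M=\sum_j\mu_je_j\otimes e_j$, and let $M_K$ be the average of $K$ independent copies of $v\otimes v$, where $v=\sum_j\pm\sqrt{\mu_j}e_j$ has random signs. Since ${\rm Var}\langle v,y\rangle^2\le2\langle My,y\rangle^2$, we have $\mathbb E|f_{M_K}(y)-f_M(y)|\le Q\sqrt{2/K}$ for every $y$.

The function $f_{M_K}$ is a $2\sqrt{Q/K}$-Lipschitz function of $K$ linear forms of norm one. Symmetrization and (M) give
$$\mathbb E\sup_M\Big|\frac1m\sum_if_M(Y_i)-\mathbb Ef_M(Y)\Big|\lesssim\frac Q{\sqrt K}+\sqrt{\frac{QK\,{\rm tr}\,\Gamma}m}.$$
Choose $K$ large and $c_\epsilon$ small. By the bounded differences inequality, the supremum is at most $\epsilon$ for both $Q=\epsilon^{-1/2}$ and $Q=6/\epsilon$, with the stated probability. We may also assume that at most $\epsilon m/2$ indices have $\|Y_i\|^2>4\,{\rm tr}\,\Gamma/\epsilon$.

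The first value of $Q$ gives (a). Indeed, in each direction truncation costs at most $4L^4/Q$, and reweighting costs at most $2\epsilon Q$.

For (b), use the second value of $Q$ and give weight zero to the indices of large norm. For a given $M$, at most $3m/Q=\epsilon m/2$ indices have $\langle MY_i,Y_i\rangle>Q$. Removing these as well gives $w\in\mathcal W_\epsilon$ with ${\rm tr}(M(\Gamma_w-\Gamma))\le\epsilon$. The minimax theorem provides one $w$ that works for all $M$. This proves the claim.

Now split the sample into $(X_i)_{i\le m}$ and $(X_j')_{j\le m}$. Let $\tilde\lambda_k$ be the minimum, over $w,w'\in\mathcal W_\epsilon$, of the $k$-th singular value of the matrix $\big(\sqrt{w_iw_j'}\langle X_i,X_j'\rangle/m\big)_{i,j}$. Assume $\|\Sigma\|=1$.

Apply the claim to the vectors $\Sigma^{1/2}X_j'$, whose second moment operator is $\Sigma^2$, and let $w^*$ be given by (b). Conditionally on the $X_j'$, apply it again to
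$$Y_i=m^{-1/2}\big(\sqrt{w_j^*}\langle X_i,X_j'\rangle\big)_{j\le m}.$$
The second moment matrix of $Y_i$ is the Gram matrix of the vectors $(w_j^*/m)^{1/2}\Sigma^{1/2}X_j'$. The two uses of (b) give $\tilde\lambda_k^2\le\lambda_k^2+2\epsilon$.

For arbitrary $w,w'$, replacing $w'$ by $w'w^*\in\mathcal W_{2\epsilon}$ can only decrease singular values. Use (a) for the $Y_i$, conjugated by ${\rm diag}(\sqrt{w'})$, and then (a) for the $\Sigma^{1/2}X_j'$. This gives $\tilde\lambda_k^2\ge\lambda_k^2-2C\sqrt\epsilon$. It remains to take $\epsilon$ small. ∎

*Proof of (i).* Let $\vartheta=1/(100a)$, and let $\Omega$ be the event of Lemma 4.2 for accuracy $\vartheta/2$. Let $\nu$ be the smallest integer power of $2$ that is at least $3\tilde\lambda_1/2$, and let $\mu$ be the multiple of $\vartheta\nu$ nearest to $\tilde\lambda_r$. On $\Omega$,
$$\|\Sigma\|\le\nu\le4\|\Sigma\|,\qquad|\mu-\lambda|\le\vartheta\nu .$$
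At most nine pairs $(\nu,\mu)$ satisfy these inequalities, so it suffices to bound the error for each fixed pair. Rescale so that $\nu=1$. Then $g_r\ge25\vartheta$.

Let $\mathcal K$ be the closed complex $4\vartheta$-neighborhood of $\{\mu\}\cup\big([0,1]\setminus(\mu-20\vartheta,\mu+20\vartheta)\big)$. Its boundary is at distance at least $3\vartheta$ from the spectrum. Let $f=1$ on the disc around $\mu$ and $f=0$ on the rest of $\mathcal K$. Apply (W) to $f(z)/z$. For $n\ge n_0$ this gives a polynomial $p(z)=\sum_{k=1}^Dp_kz^k$, with $D=\lceil\log^2n\rceil$, such that $|p(z)-f(z)|\le n^{-2}|z|$ on $\mathcal K$. Define
$$\check P=\sum_{k=1}^Dp_k\,{\rm Av}\,(X_{i_1}\otimes X_{i_1})\cdots(X_{i_k}\otimes X_{i_k}).$$
If the pilot values make this construction impossible, set $\check P=0$.

Substitute $X_i\otimes X_i=\Sigma+\xi_i$ and write $R=(z-\Sigma)^{-1}$. Then
$$\check P-p(\Sigma)=\sum_{k=1}^D\frac1{2\pi i}\oint_{\partial\mathcal K}p(z)\,{\rm Av}\,R\xi_{i_1}R\cdots\xi_{i_k}R\,dz.\tag{4.2}$$
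Put $s={\bf s}(\Sigma)$. For $k\le D$,
$$(1+ks^{-1/25})\,s/n\le s/n+Dn^{-1/25},$$
which is as small as we wish. By Lemma 4.1 and Minkowski's inequality, the terms with $k\ge2$ contribute at most $C|u||v|\sqrt s/n$ to the $L_2$ norm of the bilinear form.

Replacing $p$ by $f$, in $p(\Sigma)$ or in the terms of (4.2), costs at most $Cn^{-2}|u||v|$. After this replacement $p(\Sigma)$ becomes $P$, and the term $k=1$ becomes $P\hat\Sigma C_r+C_r\hat\Sigma P$. This proves (i), even with $|u||v|$ in place of $\|u\|\|v\|$.

*Proof of (ii).* We may assume $1/2<\|\Sigma\|\le1$. In (4.2), with $p$ replaced by $f$, write $R=P/(z-\lambda)+R_\perp$. The product containing only $R_\perp$ is holomorphic in the disc and integrates to zero. What remains telescopes into $k+1$ products, each with a factor $P/(z-\lambda)$.

Apply the first part of Lemma 4.1 when this factor is at an end, and the second part otherwise. This gives
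$$\mathbb E\langle(\check P-P)v,u\rangle^21_\Omega\lesssim\frac{\langle\theta,u\rangle^2|v|^2+|u|^2\langle\theta,v\rangle^2}n+\frac{|u|^2|v|^2}{n^2}.$$
Summing over $u,v\in\{\Sigma^{1/2}\theta_j\}_j$ yields
$$\mathbb E\|\Sigma^{1/2}(\check P-P)\Sigma^{1/2}\|_2^2\,1_\Omega\lesssim{\bf s}(\Sigma)/n.\tag{4.3}$$

Choose $m=o(n)$ with $\mathfrak s_n=o(m)$. Compute $\check P_0$ from the first $m$ observations. From the next $m$, form $X_0=m^{-1/2}\sum_i\gamma_iX_i$, with independent standard normal $\gamma_i$. Compute $\check P$ from the remaining observations, and put
$$v=\check P_0X_0,\qquad\check\theta=\check Pv\big/\langle\check Pv,v\rangle^{1/2},$$
with $\check\theta=0$ if this is undefined.

By (4.3), $|v-PX_0|=o_{\mathbb P}(1)$. Hence $|v|=O_{\mathbb P}(1)$. Also $\langle X_0,\theta\rangle/\sqrt\lambda$ is asymptotically standard normal, so $b=\langle v,\theta\rangle$ satisfies $1/b=O_{\mathbb P}(1)$. Conditionally on $v$, the strengthened form of (i) gives
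$$\langle\check Pv,u\rangle=b\rho+b\bar\varphi_u+\rho\bar\varphi_v+o_{\mathbb P}(n^{-1/2}),\qquad\langle\check Pv,v\rangle=b^2+2b\bar\varphi_v+o_{\mathbb P}(n^{-1/2}).$$
Here bars denote averages over the last $n-2m$ observations, and these averages are $O_{\mathbb P}(n^{-1/2})$. Thus ${\rm sign}(b)\langle\check\theta,u\rangle=\rho+\bar\varphi_u+o_{\mathbb P}(n^{-1/2})$. Taking $u=\theta$ shows that ${\rm sign}(b)$ is the aligning sign with probability tending to one. Since $m=o(n)$, the claim follows. ∎

## 5. Proof of Theorem 3.2

Constants now depend on $\varepsilon$. Rescale so that $\lambda=1$, and write $\tau=n^{-1}{\rm tr}$ and $h=n/A^2$. We may assume that $\delta$ is small, and hence that $h$ is large.

The vectors $\zeta_j=\lambda_j^{-1/2}(\langle X_i,\theta_j\rangle)_{i\le n}$ are independent and standard Gaussian. Set $\zeta=\zeta_r$ and
$$K_0=\frac1n\sum_{j\ne r}\lambda_j\zeta_j\otimes\zeta_j,\qquad y=\sum_{j\ne r}\sqrt{\lambda_j}\langle u,\theta_j\rangle\zeta_j,\qquad z_0=1+\frac1n\sum_{j\ne r}\alpha_j .$$
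Then $K=K_0+\zeta\otimes\zeta/n$ and $(\langle X_i,u\rangle)_i=\rho\zeta+y$. Every negative $\alpha_j$ is less than $-1$, so $z_0\ge1-\kappa$ and $r-1\le\kappa n$. Let
$$R(z)=(z-K_0)^{-1},\qquad R=R(z_0),\qquad Q=R-(1-\kappa)R^2 .$$

**Proposition 5.1.** *For $1\le x\le ch^{2/3}$, with probability at least $1-Ce^{-x}$, the matrix $K_0$ has exactly $r-1$ eigenvalues above $z_0$, $\|R\|\lesssim A$, and*
$$\tau R=1+O(A\sqrt x/n),\qquad\tau R^2=(1-\kappa)^{-1}+O(A^2\sqrt x/n),$$
$$\tau Q^2=\frac{(\beta,\beta)_n}{(1-\kappa)^2}+\frac{2(\alpha,\beta)_n^2}{(1-\kappa)^3}+O(A^4\sqrt x/n),\qquad\frac{\|Ry\|^2}n=\frac{\sigma^2}{1-\kappa}\Big(1+O\big(A\sqrt{x/n}\big)\Big).$$

It suffices to prove this for a finite number $p$ of indices $j\ne r$, with constants independent of $p$. Under truncation of the sums, $K_0$, $y$ and all deterministic quantities converge, and the bounds pass to the limit.

### 5.1. A flow of resolvents

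Let $E_1,E_2$ be the two block projections of $\mathbb R^n\oplus\mathbb R^p$. Let $B_t$ be a $p\times n$ matrix of independent Brownian motions such that $B_1$ has rows $\zeta_j$. Define
$$W_t=\frac1{\sqrt n}\begin{pmatrix}0&B_t^\top\\B_t&0\end{pmatrix},\qquad\mathcal S(U)=\tau(E_2U)E_1+\tau(E_1U)E_2,\qquad\mathcal T(U)=E_1U^\top E_2+E_2U^\top E_1 .$$
Then $dW\,U\,dW=(\mathcal S(U)+\mathcal T(U)/n)\,dt$. The map $\mathcal T$ is a contraction in every Schatten norm. The quadratic variation of ${\rm tr}(U\,dW)$ is at most $2\|U\|_2^2\,dt/n$.

For an invertible, possibly complex, diagonal matrix $M={\rm diag}(mI_n,d_1,\dots,d_p)$, put
$$H_t=H_t(M)=M^{-1}+W_t+t\mathcal S(M),\qquad G_t=H_t^{-1}.$$
As long as $H_t$ is invertible, Itô's formula gives
$$dG=-G\,dW\,G+G\mathcal EG\,dt,\qquad\mathcal E=\mathcal S(G-M)+\mathcal T(G)/n.\tag{5.1}$$

Call $M$ *admissible* if it is real, $1/2\le m\le2$, $\|M\|\le3A$ and $\kappa_M:=m^2\sum_jd_j^2/n\le1-\varepsilon/2$. For admissible $M$, let $\Xi_{ij}=\tau(E_iGE_jG)$. These four numbers are nonnegative and sum to $\tau G^2$. With $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, the equation $\bar\Xi'=\bar\Xi J\bar\Xi$, $\bar\Xi_0=\Xi_0$, has the bounded solution
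$$\bar\Xi_t=\frac1{1-\kappa_Mt^2}\begin{pmatrix}m^2&t\kappa_M\\t\kappa_M&\kappa_M/m^2\end{pmatrix},\qquad0\le t\le1 .$$

**Lemma 5.1.** *Let $T\le1$ be a stopping time such that $\|G_t\|\le\Gamma$ and $\|G_t\|_2^2\le C_0n$ on $[0,T]$. For $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$\sup_{t\le T}\big(|\tau(E_1G_t)-m|+\|\mathcal E_t\|\big)\lesssim\Gamma\sqrt x/n .$$
*If $M$ is admissible, then also $\sup_{t\le T}\|\Xi_t-\bar\Xi_t\|\lesssim\Gamma^2\sqrt x/n$. The constants depend on $C_0$.*

*Proof.* Let $e_i=\tau(E_i(G-M))$, so that $\|\mathcal E\|\le|e_1|+|e_2|+\Gamma/n$. By (5.1), the drift of $e_i$ is at most $C_0\|\mathcal E\|$ in modulus, and its quadratic variation is $O(\Gamma^2/n^2)$. The exponential martingale inequality and Gronwall's lemma give the first bound.

The second order Itô term of $\Xi_{ij}$ is
$$\tau(GE_iG\,dW\,GE_jG\,dW)=\big((\Xi J\Xi)_{ij}+O(\Gamma^2/n)\big)dt .$$
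The rest of the drift is $O(\Gamma\|\mathcal E\|)$, and the quadratic variation is $O(\Gamma^4/n^2)$. Both $\Xi$ and $\bar\Xi$ are bounded on $[0,T]$, so Gronwall's lemma applies again. ∎

**Lemma 5.2.** *There is a constant $C_0$ such that, for admissible $M$, with probability at least $1-C\exp(-ch^{2/3})$, the matrix $H_t$ is invertible and $\tau G_t^2\le C_0$ for all $t\le1$.*

*Proof.* Let $C_0-1$ bound the sum of the entries of $\bar\Xi_t$. Put $Y={\rm tr}\,G^6$, so that $Y_0\lesssim nA^4$. Stop at the first time $T$ at which $\tau G^2=C_0$, or $Y=e^{30C_0+3}Y_0$, or $t=1$. Up to this time $\|G\|\le\Gamma:=C(nA^4)^{1/6}$, and $\Gamma^2/n\asymp h^{-2/3}$.

Apply Lemma 5.1 with $x=h^{2/3}$. Outside an event of the allowed probability, $\tau G^2<C_0$ and $6\Gamma\|\mathcal E\|\le1$ on $[0,T]$. Next,
$$dY=-6\,{\rm tr}(G^7dW)+6\,{\rm tr}(G^7\mathcal E)\,dt+3\sum_{i=2}^6{\rm tr}(G^i\,dW\,G^{8-i}dW).$$
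Both ${\rm tr}|G|^i\,{\rm tr}|G|^{8-i}$ and ${\rm tr}\,G^8$ are at most $Y\,{\rm tr}\,G^2$, the first by Hölder's inequality. Therefore
$$d\log Y\le(1+30C_0)\,dt+dN,$$
where $N$ is a martingale with quadratic variation at most $72\Gamma^2/n$.

With probability at least $1-\exp(-ch^{2/3})$ we have $\sup N\le1$. Then neither threshold is reached, and $T=1$. ∎

*Proof of Proposition 5.1.* Take $M={\rm diag}(I_n,\alpha)$ and $\Lambda={\rm diag}(\lambda_j)_{j\ne r}$. The diagonal blocks of $H_1$ are $z_0I_n$ and $\Lambda^{-1}$. The Schur complement of the second block is $z_0-K_0$.

*The gap.* Let $s=c/A$ with $c$ small, and define $M_\pm^{-1}=M^{-1}\pm s((1-\varepsilon/2)E_1+E_2)$. Both $M_\pm$ are admissible, and
$$H_t(M_\pm)-H_t(M)=\pm s\big[(1-\varepsilon/2-t\kappa+O(c))E_1+(1-t(1-\varepsilon/2)+O(c))E_2\big].$$
Both coefficients in the bracket are at least $\varepsilon/4$.

Let $\Omega_0$ be the event on which Lemma 5.2 holds for $M$, $M_+$ and $M_-$. On $\Omega_0$, each of the three flows keeps its initial number $r-1$ of negative eigenvalues. By monotonicity of eigenvalues, $H_t(M)$ has no eigenvalue in $(-\varepsilon s/4,\varepsilon s/4)$. Thus $\|G_t\|\le C_1A$ for all $t\le1$. Since $\Lambda^{-1}\succ0$, the Schur complement has exactly $r-1$ negative eigenvalues. This proves the first two assertions.

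From now on, stop when $\|G_t\|=2C_1A$ or $\tau G_t^2=2C_0$. This does not happen on $\Omega_0$.

*The traces.* For complex $m$ with $|m-1|\le c/A$, put
$$M(m)={\rm diag}\big(mI_n,\Lambda(I-m\Lambda)^{-1}\big),\qquad z(m)=\frac1m+\frac1n\sum_{j\neq r}\frac{\lambda_j}{1-m\lambda_j}.$$
We have $\lambda_j/(1-m\lambda_j)-\alpha_j=O(|m-1|\alpha_j^2)$, and so $\|H_t(M(m))-H_t(M)\|\lesssim|m-1|$. For small $c$, the operator and Hilbert–Schmidt norms of $H_t(M(m))^{-1}$ are therefore at most twice those of $G_t$.

By Lemma 5.1, the holomorphic function $\phi(m)=(\tau R(z(m))-m)1_{\Omega_0}$ has sub-Gaussian norm $O(A/n)$ at each point of the disc. By Cauchy's formula, $\phi^{(k)}(1)$ has sub-Gaussian norm $O(A^{k+1}/n)$ for $k\le3$.

Put $\kappa_k=n^{-1}\sum_j\alpha_j^k$. At $m=1$,
$$z'=-(1-\kappa),\qquad z''=2(1+\kappa_3)=O(A),\qquad z'''=-6(1-\kappa_4)=O(A^2).$$
Solving the chain rule identities in turn gives $\tau R^k=\bar m_k+O(A^k\sqrt x/n)$ for $k\le4$, where
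$$\bar m_1=1,\quad\bar m_2=\frac1{1-\kappa},\quad\bar m_3=\frac{1+\kappa_3}{(1-\kappa)^3},\quad\bar m_4=\frac{2(1+\kappa_3)^2}{(1-\kappa)^5}-\frac{1-\kappa_4}{(1-\kappa)^4}.$$
The formula for $\tau Q^2$ follows from $(\alpha,\beta)_n=\kappa+\kappa_3$ and $(\beta,\beta)_n=\kappa+2\kappa_3+\kappa_4$.

*The vector $Ry$.* We may assume $\sigma>0$. Let $w=(0,(\lambda_j^{-1/2}\langle u,\theta_j\rangle)_j)$ and $U_i=\|E_iGw\|^2$. Then $U(0)=(0,\sigma^2)$ and $U_1(1)=\|Ry\|^2/n$.

By (5.1), $U$ has drift $\Xi JU+O((A\|\mathcal E\|+A^2/n)\|U\|)$, and its quadratic variation has rate $O(A^2\|U\|^2/n)$. The solution of $\bar U'=\bar\Xi J\bar U$ with the same initial value is $\bar U=\sigma^2(t,1)/(1-\kappa t^2)$.

Stop also when $\|U-\bar U\|=\sigma^2$. Lemma 5.1, the martingale inequality and Gronwall's lemma give $\|U-\bar U\|\lesssim\sigma^2A\sqrt{x/n}$. This is less than $\sigma^2$, so the additional stopping does not occur. ∎

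### 5.2. Expansion of the estimator

Fix $1\le x\le x_*:=ch^{2/3}$ and put $\omega=\sqrt{x/n}$. Then $A\omega$ is small. Condition on $(K_0,y)$ in the event of Proposition 5.1. Let
$$q_k(z)=\langle R(z)^k\zeta,\zeta\rangle/n,\qquad\Delta_k(z)=q_k(z)-\tau R(z)^k,\qquad\Delta_k=\Delta_k(z_0).$$
Apply (G) at level $x+k$. With probability at least $1-Ce^{-x}$, for all $k\ge1$,
$$|\Delta_k|\lesssim k(CA)^{k-1}\omega,\qquad|\langle R^k\zeta,y\rangle|/n\lesssim k(CA)^{k-1}\sigma\omega .$$
Expand $R(z)=\sum_{l\ge0}(z_0-z)^lR^{l+1}$. Uniformly for $|z-z_0|\lesssim\omega$, we obtain
$$\Delta_k(z)=\Delta_k+O(A^k\omega^2)\quad(k=1,2),\qquad q_2(z)=(1-\kappa)^{-1}+O(A\omega),$$
$$\langle R(z)\zeta,y\rangle/n=\langle R\zeta,y\rangle/n+O(\sigma A\omega^2).$$

Since $q_1(z_0)=1+O(\omega)$ and $q_1'=-q_2\le-1/2$, there is $\hat z=z_0+O(\omega)$ with $q_1(\hat z)=1$. It is an eigenvalue of $K$, with unit eigenvector $v=R(\hat z)\zeta/\sqrt{nq_2(\hat z)}$. By interlacing and Proposition 5.1, it is simple and equals $\hat\lambda_r$.

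The vector $(n\hat z)^{-1/2}\sum_iv_iX_i$ is the aligned $\hat\theta$, because $\langle v,\zeta\rangle>0$. Hence, before truncation,
$$\hat\rho=\big(\rho+\langle R(\hat z)\zeta,y\rangle/n\big)\sqrt{\hat m_2/(\hat m_1q_2(\hat z))}.$$

Fact (R) applies with $B=\hat z-K$ and $\Gamma=R(\hat z)$. It shows that $(\hat z-K)^+$ differs from $R(\hat z)$ by a matrix of rank at most two and norm $O(A)$. Thus $\hat m_k=\tau R(\hat z)^k+O(A^k/n)$ for $k=1,2$, and
$$\hat m_1=1-\Delta_1+O(A\omega^2),\qquad\hat m_2/q_2(\hat z)=1-(1-\kappa)\Delta_2+O(A^2\omega^2).$$
In particular $|\hat\rho-\rho|\lesssim A\omega\|u\|$, so the truncation is inactive. Multiplying out gives
$$\xi:=\sqrt{n/V}(\hat\rho-\rho)=S+O(\delta x),\qquad S=\frac{\langle Ry,\zeta\rangle+\frac\rho2(\langle Q\zeta,\zeta\rangle-{\rm tr}\,Q)}{\sqrt{nV}}.$$

By Proposition 5.1, the conditional variance of $S$ is $1+O(\delta\sqrt x)$, and its quadratic part has operator norm $O(\delta)$. Take $x=\log(1/\delta)$, which is allowed because $\delta\ge h^{-1/2}$. Then (G) gives the first assertion of the theorem.

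Fact (G) also gives $\mathbb P\{|\xi|>C(\sqrt x+\delta x)\}\le Ce^{-x}$ for $1\le x\le x_*$. As $\delta\to0$, the variables $\ell(\xi)1\{|\xi|\le C(\sqrt{x_*}+\delta x_*)\}$ are therefore uniformly integrable. The remaining part of $\mathbb E\ell(\xi)$ tends to zero by (3.2), since $|\xi|\le3\|u\|\sqrt{n/V}$. ∎

## 6. Proof of Theorem 3.3

We perturb $\Sigma$ by finitely many weak random spikes. The resulting mixtures converge to a Gaussian shift experiment, and a suitable choice of spikes makes its information bound arbitrarily close to $V$.

Assume $\lambda=1$ and $\rho\ge0$. In case (i), let $\mathcal J=\{j:j\ne r\}$. In case (ii), choose $\mathcal J$ with $n^{-1}\sum_{\mathcal J}\alpha_j^2\to1$, which is possible since $A=o(\sqrt n)$. Put
$$s^2=\sigma^2+\rho^2(\beta1_{\mathcal J},\beta)_n,\qquad b=\rho\beta1_{\mathcal J}/s .$$
In case (i), $s^2\asymp V$. In both cases $\rho A^2=o(s\sqrt n)$.

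The three nonnegative sequences $\alpha_+1_{\mathcal J}$, $\alpha_-1_{\mathcal J}$ and $b$ have bounded norms for $(\cdot,\cdot)_n$, and their largest entries are $o(\sqrt n)$. Passing to a subsequence, assume that their Gram matrix converges and that $\sigma/s\to\bar\sigma$. Represent the limiting Gram matrix by three vectors spanning a Euclidean space $\mathcal V$. Let $\bar\alpha,\bar b\in\mathcal V$ correspond to $\alpha1_{\mathcal J}$ and $b$, and put $\bar\kappa=\|\bar\alpha\|^2$.

The three vectors generate a cone $\mathcal C$ with nonempty interior in $\mathcal V$. To each $c\in\mathcal C$ that we use, we attach a sequence $(c_j)$ by fixing a nonnegative combination of the generators.

### 6.1. The prior

Fix $c_1,\dots,c_m\in\mathcal C$ and $e_1,\dots,e_m\in\mathbb R^2$. The $c_l$ will be fixed vectors multiplied by a small number $\epsilon$. Identify $e\in\mathbb R^2$ with $e^{(1)}\theta+e^{(2)}\tilde u$, where $\tilde u=\Sigma^{1/2}C_ru/\sigma$. If $\sigma=0$, take for $\tilde u$ any $\theta_j$ with $j\ne r$.

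For $t\in\mathbb R_+^m$ and independent standard normal $\gamma_{lj}$, set
$$w_l=\sum_{j\ne r}\sqrt{c_{lj}/n}\,\gamma_{lj}\theta_j,\qquad v_l=w_l+n^{-1/4}\sqrt{t_l}\,e_l,\qquad\Sigma'=\Sigma+\sum_l\Sigma^{1/2}v_l\otimes\Sigma^{1/2}v_l .$$
Define
$$F(c,e)=\frac{\bar\sigma e^{(1)}e^{(2)}}{1-\langle\bar\alpha,c\rangle}-\frac{(e^{(1)})^2\langle\bar b,c\rangle}{2(1-\langle\bar\alpha,c\rangle)^2},\qquad F(t)=\sum_lt_lF(c_l,e_l).$$

**Lemma 6.1.** *If $\epsilon$ is small enough, then for every fixed $t$,*
$$\sqrt n(\rho'-\rho)/s=F(t)+o_{\mathbb P}(1).$$
*With probability tending to one, $\Sigma'\in\mathcal N_\eta$ and, in case (i), (3.3) holds.*

*Proof.* View a bounded sequence $d=(d_j)_{j\ne r}$ as a diagonal operator vanishing on $\theta$. Computing means and variances gives
$$\langle dv_l,v_k\rangle=1_{\{l=k\}}(c_l,d)_n+O_{\mathbb P}(\|d\|_\infty/\sqrt n).\tag{6.1}$$
In particular, $\vartheta:=\sum_l\langle|\alpha|v_l,v_l\rangle\le C\epsilon+o_{\mathbb P}(1)$. We may thus assume $\vartheta\le\min(1/4,\eta/2)$.

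Write $\Sigma'=\Sigma+UU^*$, where $U$ has columns $\Sigma^{1/2}v_l$. Put $h=U^*\theta$, so that $h_l=n^{-1/4}\sqrt{t_l}e_l^{(1)}$. Since $\lambda_j\le\|\Sigma\||\alpha_j|$, for large $n$
$$\|\Sigma'-\Sigma\|_1\le\|h\|^2+\vartheta\|\Sigma\|\le\eta\|\Sigma\| .$$

*The eigenvector.* Let $B(z)=(z-\Sigma)^{-1}(I-P)$ and $N(z)=(I-U^*B(z)U)^{-1}$. For $z=1+O(n^{-1/2})$, each eigenvalue of $B(z)$ is that of $C_r$ times $1+O(A/\sqrt n)$. By (6.1), uniformly in such $z$,
$$U^*BU={\rm diag}\langle\bar\alpha,c_l\rangle+o_{\mathbb P}(1),\qquad\frac\rho sU^*B^2U={\rm diag}\langle\bar b,c_l\rangle+o_{\mathbb P}(1),\qquad\|U^*B^2U\|\lesssim A.\tag{6.2}$$
The variable $\langle\Sigma^{1/2}C_r^{k+1}u,w_l\rangle$ has standard deviation at most $\sigma A^k(\max_jc_{lj}/n)^{1/2}=\sigma A^k\,o(n^{-1/4})$. Expanding $B(z)$ in powers of $z-1$ therefore gives, again uniformly,
$$(U^*Bu)_l=\sigma n^{-1/4}\big(\sqrt{t_l}e_l^{(2)}+o_{\mathbb P}(1)\big),\qquad U^*B^2u=O_{\mathbb P}(A\sigma n^{-1/4}).\tag{6.3}$$

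The equation $z-1=\langle N(z)h,h\rangle$ has a root $\lambda'=1+O(n^{-1/2})$. From now on, evaluate $B$ and $N$ at $\lambda'$. Direct substitution shows that $\psi=\theta+BUNh$ satisfies $\Sigma'\psi=\lambda'\psi$.

On the orthogonal complement of $\theta_1,\dots,\theta_r$, the form of $UU^*$ is at most that of $\vartheta(I-\Sigma)$. Hence $\lambda'_{r+1}\le1-(1-\vartheta)/A$. If $r>1$, also $\lambda'_{r-1}\ge\lambda_{r-1}\ge1+1/A$. So $\lambda'$ is the simple $r$-th eigenvalue of $\Sigma'$, and $A'\le(4/3+o(1))A$. Finally,
$$\rho'=\frac{\rho+\langle U^*Bu,Nh\rangle}{(1+\langle U^*B^2UNh,Nh\rangle)^{1/2}},$$
and (6.2) and (6.3) give the stated expansion.

*Stability of $V$ in case (i).* The eigenvalue counting functions of $\Sigma$ and $\Sigma'$ differ by at most $m$. Regard $\alpha_j^2$, $\alpha_j\beta_j$ and $\beta_j^2$ as functions of $\lambda_j$, set to zero within distance $1/(2A)$ of $1$. They vanish at $0$ and have total variations $O(A^2)$, $O(A^3)$ and $O(A^4)$. Their sums over the two spectra therefore differ by at most these orders. Replacing $1$ by $\lambda'$ multiplies each term by $1+O(A/\sqrt n)$. Using $\rho A^2=o(s\sqrt n)$ and $\rho'-\rho=O_{\mathbb P}(s/\sqrt n)$, we get
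$$\kappa'=\kappa+o_{\mathbb P}(1),\quad\rho'(\alpha',\beta')_n=\rho(\alpha,\beta)_n+o_{\mathbb P}(s),\quad\rho'^2(\beta',\beta')_n=\rho^2(\beta,\beta)_n+o_{\mathbb P}(s^2).$$

It remains to treat $\sigma'$. The operator $\Gamma=B+BUNU^*B$ inverts the compression of $\lambda'-\Sigma'$ to $\theta^\perp$. The corresponding Schur complement vanishes, so (R) applies. With $x=\Gamma(u-\rho'\theta')$, it gives
$$\sigma'^2/\lambda'=\|\Sigma^{1/2}x\|^2+\|U^*x\|^2-\lambda'\langle\theta',x\rangle^2 .$$
Put $\tilde\rho=\rho'/\|\psi\|$ and $k=N(U^*Bu-\tilde\rho\,U^*B^2UNh)$. Then
$$x=Bu+BUk-\tilde\rho B^2UNh,\qquad U^*x=k=O_{\mathbb P}(sn^{-1/4}).$$

We have $\|\Sigma^{1/2}Bu\|=\sigma(1+o(1))$ and $\|\Sigma^{1/2}BUk\|\lesssim\sqrt A\|k\|=o_{\mathbb P}(s)$. By (6.1) with $d=\beta^2$,
$$\|\tilde\rho\,\Sigma^{1/2}B^2UNh\|^2=O_{\mathbb P}\Big(\tilde\rho^2n^{-1/2}\big[(\beta,\beta)_n\max_{l,j}c_{lj}+A^4/\sqrt n\big]\Big)=o_{\mathbb P}(s^2).$$
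Also $\langle\psi,x\rangle=\langle Nh,U^*Bx\rangle=O_{\mathbb P}(sA/\sqrt n)$, by (6.2), (6.3) and $\|B\|\lesssim A$. Thus $\sigma'=\sigma+o_{\mathbb P}(s)$, and $V'/V\to1$ in probability. Together with the bound on $A'$, this gives (3.3). ∎

### 6.2. The limit experiment

Define tensors
$$\phi_k(c,e)=2^{-1/2}e^{\otimes2}\otimes c^{\otimes k},\qquad\phi(t)=\sum_lt_l\bigoplus_{k\ge0}\phi_k(c_l,e_l).$$
Then
$$\langle\phi(t),\phi(t')\rangle=\sum_{l,k}\frac{t_lt_k'\langle e_l,e_k\rangle^2}{2(1-\langle c_l,c_k\rangle)} .$$

In the coordinates $\lambda_j^{-1/2}\langle X_i,\theta_j\rangle$, a sample from $N(0,\Sigma')$ is standard Gaussian noise shifted by $\sum_lf_l\otimes v_l$. Here $f_1,\dots,f_m$ are independent standard Gaussian vectors in $\mathbb R^n$. Put $c_*=\sum_lc_l$, and consider the event
$$\|f_l\|^2\le2n,\qquad\langle c_*w_l,w_l\rangle\le(c_*,c_*)_n+\epsilon^2\qquad(l\le m).\tag{6.4}$$
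Its probability tends to one, by (6.1).

Let $L_t$ be the likelihood ratio of the shift with respect to the law of the sample under $\Sigma$, integrated over the $(f,w)$ that satisfy (6.4). It is dominated by the density of the mixture, and $\mathbb EL_t\to1$.

**Lemma 6.2.** *Let $\epsilon$ be small enough. Let $t(x)=t^0+x\dot t$ belong to $\mathbb R_+^m$ for $0\le x\le2M$, where $M\ge1$, and suppose $\mathcal I:=\|\phi(\dot t)\|^2>0$. Along a subsequence, the family $(L_{t(x)})$, indexed by rational $x\in[0,M]$, converges in law to*
$$\big(Y_0\exp(xW-\mathcal Ix^2/2)\big)_x .$$
*Here $Y_0\geq0$, $\mathbb EY_0=1$, and $W\sim N(0,\mathcal I)$ under the measure with density $Y_0$.*

*Proof.* For $q\le4$, the Gaussian shift formula gives
$$\mathbb E\prod_{i\le q}L_{t^i}=\mathbb E\Big[1_{(6.4)}\exp\sum_{i<j}\sum_{l,k}\frac{\langle f_l^i,f_k^j\rangle}{\sqrt n}\cdot\sqrt n\langle v_l^i,v_k^j\rangle\Big].$$
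Superscripts label independent copies, and the indicator applies to all of them.

The variables $\langle f_l^i,f_k^j\rangle/\sqrt n$ and $\sqrt n\langle w_l^i,w_k^j\rangle$ converge jointly to independent centered normal variables, with variances $1$ and $\langle c_l,c_k\rangle$. Indeed, they are uncorrelated, and Lindeberg's condition holds because $\max c_{lj}=o(\sqrt n)$. The rest of $\sqrt n\langle v_l^i,v_k^j\rangle$ consists of the constant $(t_l^it_k^j)^{1/2}\langle e_l,e_k\rangle$ and centered Gaussian terms of variance $o(1)$.

Condition on one member of a pair. On (6.4), the two families of inner products are then Gaussian, with variances at most $2$ and $C\epsilon^2$. By Hölder's inequality the integrand is bounded in $L_2$ for large $n$, provided $\epsilon$ is below a threshold that does not depend on the $t^i$.

For independent standard normal $Z,Z'$ and $0\le\varrho<1$,
$$\mathbb Ee^{Z(\sqrt\varrho Z'+y)}=(1-\varrho)^{-1/2}e^{y^2/(2(1-\varrho))}.$$
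Hence, for a constant $K_*$ that does not depend on the $t^i$,
$$\mathbb E\prod_{i\le q}L_{t^i}\to\prod_{i<j}K_*\exp\langle\phi(t^i),\phi(t^j)\rangle.\tag{6.5}$$

Let $(Y_x)$ be a subsequential limit in law of $(e^{\mathcal Ix^2/2}L_{t(x)})$, for rational $x\in[0,2M]$. By (6.5), the limiting mixed fourth moments of these variables depend only on $x_1+x_2+x_3+x_4$. Expanding the square and using Fatou's lemma gives $\mathbb E(Y_xY_y-Y_0Y_{x+y})^2=0$. The case $q=2$ gives uniform integrability, so $\mathbb EY_x=e^{\mathcal Ix^2/2}$.

It follows that, for rational $0<x\le M$, $Y_x=0$ on $\{Y_0=0\}$ and $Y_x=Y_0(Y_1/Y_0)^x$ elsewhere. Work under the measure with density $Y_0$, and put $W=\log(Y_1/Y_0)$. Then $\mathbb Ee^{xW}=e^{\mathcal Ix^2/2}$ for these $x$. Letting $x\downarrow0$ shows that $W$ is finite. A Laplace transform on an interval determines the law, so $W\sim N(0,\mathcal I)$. ∎

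We now convert this into a risk bound. Let $\ell$ be a bounded loss, hence uniformly continuous. Given $\dot t$ and $M$, take $t_l^0=2M|\dot t_l|$. The affine function $x\mapsto\sqrt n\rho/s+F(t(x))$ has constant sign on one half of $[0,M]$. Along a subsequence, both the half and the sign are fixed. On that half, Lemma 6.1 gives
$$\sqrt n|\rho'|/s=d_n\pm xF(\dot t)+o_{\mathbb P}(1),$$
with deterministic $d_n$.

Let $\pi$ be a prior on finitely many rational points of this half. Consider the minimax risk for $\ell(\sqrt n(T-|\rho'|)/s)$ over the set of covariances in Lemma 6.1. It is at least
$$\mathbb E\inf_y\sum_x\pi_xL_{t(x)}\,\ell(y-xF(\dot t))-o(1).$$
The integrand is a nonnegative continuous function of the likelihood ratios. By Lemma 6.2, the lower limit is at least the Bayes risk for estimating $xF(\dot t)$ from one $N(x,1/\mathcal I)$ observation.

Take the supremum over $\pi$ and let $M\to\infty$. The minimax theorem for the normal location model [21, Section 8.4] gives the lower bound
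$$\mathbb E\ell\big(Z\,F(\dot t)/\|\phi(\dot t)\|\big).\tag{6.6}$$

### 6.3. Choice of the spikes

Expanding in powers of $c$, we have $F(c,e)=\sum_k\langle F_k,\phi_k(c,e)\rangle$, where
$$F_k=\frac{\bar\sigma}{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\bar\alpha^{\otimes k}-\frac1{\sqrt2}\begin{pmatrix}1&0\\0&0\end{pmatrix}\otimes\sum_{i=1}^k\bar\alpha^{\otimes(i-1)}\otimes\bar b\otimes\bar\alpha^{\otimes(k-i)} .$$
Thus
$$\|F_k\|^2=\bar\sigma^2\bar\kappa^k+\tfrac12k\bar\kappa^{k-1}\|\bar b\|^2+\tfrac12k(k-1)\bar\kappa^{k-2}\langle\bar\alpha,\bar b\rangle^2 .$$
Put $V_D=\sum_{k\le D}\|F_k\|^2$. These partial sums play the role of Bhattacharyya's bounds [10]. In case (i), summing the series shows that $V_D\uparrow\lim_n V/s^2$. In case (ii), $\bar\kappa=1$ and $\bar\sigma^2+\|\bar b\|^2=1$, so $V_D\uparrow\infty$.

Fix $D\ge1$. A polynomial that vanishes on $\mathcal C\times\mathbb R^2$ vanishes identically. Therefore finitely many tensors $(\phi_k(c_l^0,e_l))_{k\le D}$, with $c_l^0\in\mathcal C$, span
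$$\bigoplus_{k\le D}{\rm Sym}^2(\mathbb R^2)\otimes{\rm Sym}^k(\mathcal V).$$
This fixes $m$. Take $c_l=\epsilon c_l^0$, and choose $\dot t=O(\epsilon^{-D})$ such that
$$\sum_l\dot t_l\,\phi_k(c_l^0,e_l)=\epsilon^{-k}F_k,\qquad k\le D .$$

The components of $\phi(\dot t)$ of degree $k\le D$ are then exactly $F_k$, and the others have total norm $O(\epsilon)$. Consequently
$$F(\dot t)=V_D+O(\epsilon),\qquad\|\phi(\dot t)\|^2=V_D+O(\epsilon^2).$$
Letting $\epsilon\to0$ in (6.6) gives the lower bound $\mathbb E\ell(Z\sqrt{V_D})$ for every bounded loss. By monotone convergence it holds for every loss.

Finally let $D\to\infty$. In case (i), rescaling the loss by $\lim_n s/\sqrt V$ gives the bound $\mathbb E\ell(Z)$. In case (ii), the quadratic risk multiplied by $n/s^2$ diverges, and $s\ge\sigma$. The argument applies within any subsequence, which proves the theorem. ∎

## References

[1] Agterberg, J. Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.

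[2] Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* 106.

[3] Bao, Z., Ding, X., Wang, J. and Wang, K. (2022). Statistical inference for principal components of spiked covariance matrices. *Ann. Statist.* 50.

[4] Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[5] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

[6] Diakonikolas, I., Kane, D. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.

[7] Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

[8] Gaier, D. (1987). *Lectures on Complex Approximation*. Birkhäuser.

[9] Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge Univ. Press.

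[10] Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

[11] Koltchinskii, V. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

[12] Koltchinskii, V., Löffler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* 48. arXiv:1708.07642.

[13] Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Probab. Statist.* 52.

[14] Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

[15] Li, G., Cai, C., Poor, H. V. and Chen, Y. Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.

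[16] Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

[17] Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54.

[18] Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

[19] Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

[20] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

[21] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

[22] von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24.

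[23] Yata, K. and Aoshima, M. (2013). PCA consistency for the power spiked model in high-dimensional settings. *J. Multivariate Anal.* 122.
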